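\documentclass[11pt,letterpaper]{article}
\usepackage[margin=24.5mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{xspace}
\usepackage[colorlinks=true]{hyperref}
\usepackage{cleveref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Definition,numberwithin=section]{definition}

\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\bud}{bud}

\begin{document}

\title{Near-Logarithmic Degree Dependence for Distributed\\ $(\Delta+1)$-Coloring under Bounded Neighborhood Independence}
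\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How fast can a network of $n$ nodes and maximum degree $\Delta$ color itself with $\Delta+1$ colors if the running time may depend on $n$ only through an additive $O(\log^* n)$? We study this question for deterministic algorithms in the \LOCAL model and for graphs of neighborhood independence $\theta$, in which no node has more than $\theta$ pairwise non-adjacent neighbors. For constant $\theta$, Fuchs and Kuhn gave an algorithm whose dependence on $\Delta$ is quasipolylogarithmic.

We show that for constant $\theta$, a $(\Delta+1)$-coloring can be computed in $O(\log\Delta\cdot\log^*\Delta+\log^* n)$ rounds. For arbitrary $\theta$, we obtain $\tilde O(\theta\log\Delta)+O(\log^* n)$ rounds. Both bounds hold for $(\mathit{degree}+1)$-list coloring. If $\theta$ and $\eps>0$ are constants, then a coloring with $\lceil(1+\eps)\Delta\rceil$ colors takes only $O(\log^* n)$ rounds, for all $\Delta$. In general graphs, this is known to be impossible. Our algorithm covers most edges by node sets of small radius and small overlap, and it uses these sets to simulate a random sparsification of the color lists deterministically. It relies on unbounded messages and unbounded local computation.
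\end{abstract}

\section{Introduction and Related Work}\label{sec:intro}

In the \LOCAL model~\cite{Linial92,Peleg00}, the $n$ nodes of a graph $G=(V,E)$ carry distinct $O(\log n)$-bit identifiers and communicate with their neighbors in synchronous rounds. Neither the size of a message nor the computation at a node is restricted. One of the basic tasks in this model is to color $G$ properly with $\Delta+1$ colors, where $\Delta$ is the maximum degree. In the more general \emph{$(\mathit{degree}+1)$-list coloring} problem, each node $v$ must take its color from a list $L_v$ of more than $\deg(v)$ integers.

Linial~\cite{Linial92} showed that $O(\Delta^2)$ colors can be reached in $O(\log^* n)$ rounds, and that coloring a cycle with $O(1)$ colors takes $\Omega(\log^* n)$ rounds. This raises the question for which functions $f$ there is a $(\Delta+1)$-coloring algorithm with running time $f(\Delta)+O(\log^* n)$. A sequence of papers~\cite{BEK14,Barenboim16,FHK16,BEG18,MT20} lowered $f(\Delta)$ to $O(\sqrt{\Delta\log\Delta})$, and Fuchs and Kuhn~\cite{FK26sqrt} recently reached $O(\sqrt\Delta)$. In the other direction, Balliu et al.~\cite{LowerBound26} ruled out $f(\Delta)=o(\log\Delta/\log\log\Delta)$, even on trees and even if $O(\Delta)$ colors are allowed.

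Smaller functions $f$ are known for graphs whose neighborhoods are dense. The \emph{neighborhood independence} $\theta$ of $G$ is the largest size of an independent set contained in the neighborhood of a node. Claw-free graphs have $\theta\le2$, and the line graph of a hypergraph of rank $\rho$ has $\theta\le\rho$. Barenboim and Elkin~\cite{BE11} first exploited this parameter for distributed coloring, and Kuhn~\cite{Kuhn20} obtained a $(\Delta+1)$-coloring in $2^{O(\sqrt{\log\theta\log\Delta})}+O(\log^* n)$ rounds. For line graphs of graphs, Balliu, Brandt, Kuhn, and Olivetti~\cite{BBKO22} gave an $O(\log^{12}\Delta+\log^* n)$-round algorithm. The work closest to ours is by Fuchs and Kuhn~\cite{FK25}. They solve $(\Delta+1)$-coloring for every $\theta$ in
\begin{equation}\label{eq:old}
\min\Big\{(\theta\log\Delta)^{O\left(\frac{\log\log\Delta}{\max\{1,\log\log\log\Delta-\log\log\theta\}}\right)},\ O\big(\theta^2\Delta^{1/4}\log^7\Delta\big)\Big\}+O(\log^* n)
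\end{equation}
rounds. They later achieved almost the same bound in the \CONGEST model, where messages have $O(\log n)$ bits~\cite{FK26greedy}. Our main result replaces the minimum in \eqref{eq:old} by a term that is nearly linear in both $\theta$ and $\log\Delta$.

\begin{restatable}{theorem}{restateMain}\label{thm:main}
In $n$-node graphs of maximum degree $\Delta$ and neighborhood independence $\theta$, $(\mathit{degree}+1)$-list coloring, and thus $(\Delta+1)$-coloring, can be solved deterministically in
\[
O\big(\theta\log^{17}\theta\cdot\log\Delta\cdot\log\log\Delta+\log^* n\big)
\]
rounds of the \LOCAL model. If $\theta=O(1)$, it can be solved in $O(\log\Delta\cdot\log^*\Delta+\log^* n)$ rounds.
\end{restatable}

Throughout, $\log x$ stands for $\max\{1,\log_2x\}$, we take $\log^*x\ge1$, and $\tilde O(x)$ means $O(x\log^{O(1)}x)$. The nodes know $n$, $\Delta$, and $\theta$, where $1\le\theta\le\Delta$. Upper bounds may be used in place of the true values. The constant hidden in the first bound of \Cref{thm:main} is absolute, and the one in the second bound depends on $\theta$. Neither bound depends on the size of the color space.

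For any constant $\eta>0$, the degree term in \Cref{thm:main} is polynomially smaller than $\sqrt\Delta$ whenever $\theta\le\Delta^{1/2-\eta}$. The bound \eqref{eq:old} achieves this for $\theta\le\Delta^{1/8-\eta}$. The theorem also colors the edges of a hypergraph of constant rank $\rho\ge3$ and maximum degree $d$ with $\rho(d-1)+1$ colors in $O(\log d\cdot\log^*d+\log^* n)$ rounds. For such hypergraphs, it is shown in \cite{FK25} that the two-way splitting on which \cite{BBKO22} is built cannot be computed fast.

The factor $\log\Delta$ in \Cref{thm:main} counts how often the uncolored degree has to be halved. With spare colors, fewer halvings are needed.

\begin{restatable}{theorem}{restateSpare}\label{thm:spare}
Let $0<\eps\le1$. In $n$-node graphs of maximum degree $\Delta$ and neighborhood independence $\theta$, list coloring with $|L_v|\ge\deg(v)+\eps\Delta$ for all $v$ can be solved deterministically in
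\[
O\big(\theta\log^{17}\theta\cdot\log(1/\eps)\cdot\log\log\Delta+\log^* n\big)
\]
rounds of the \LOCAL model. If $\theta=O(1)$, it can be solved in $O(\log(1/\eps)\cdot\log^*\Delta+\log^* n)$ rounds.
\end{restatable}

For constant $\theta$ and $\eps$, we thus get a $\lceil(1+\eps)\Delta\rceil$-coloring in $O(\log^* n)$ rounds, with a constant that does not depend on $\Delta$. This running time is optimal already on cycles. Together with \cite{LowerBound26}, it shows that $O(\Delta)$-coloring is strictly easier under bounded neighborhood independence than on trees. Our algorithms use large messages and exhaustive search over very large sets, so they do not improve the \CONGEST bound of \cite{FK26greedy}.

\subsection{Organization of the paper}

\Cref{sec:overview} reduces the problem to instances with long lists, states our two main tools, and relates them to earlier techniques. The first tool, a cover of the edges by sets of small radius, is constructed in \Cref{sec:covers}. \Cref{sec:sampling} shows how such sets can stand in for random choices, and \Cref{sec:sparsify} derives from this the second tool, a deterministic list sparsification. \Cref{sec:analysis} chooses the parameters and proves \Cref{thm:main,thm:spare}.

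\section{Technical Overview}\label{sec:overview}

The algorithms of \cite{Kuhn20,FK25} split the color space recursively and pay a factor polynomial in $\theta$ at each level. We instead shrink the lists in several stages, in a way that increases the relative number of conflicts by only a constant factor over all stages together. Once the lists are short enough, every node can afford to give up all conflicting colors for which it is responsible.

We write $N[v]=N(v)\cup\{v\}$ and $[k]=\{1,\dots,k\}$. The graph $G[N[v]]$ has independence number at most $\theta$, and induced subgraphs of $G$ have neighborhood independence at most $\theta$.

\subsection{Arbdefective Colorings and Slack Generation}

We begin with two known facts. The first one follows from Tur\'an's theorem, and bounds of this kind have been used in distributed coloring since \cite{BE11}.

\begin{lemma}\label{lem:turan}
A graph of independence number at most $\theta$ that has an orientation of outdegree at most $\beta$ has at most $\theta(2\beta+1)$ nodes. Consequently, a graph of neighborhood independence at most $\theta$ with such an orientation has maximum degree at most $\theta(2\beta+1)$.
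\end{lemma}
\begin{proof}
The average degree is at most $2\beta$, so some independent set contains at least a $1/(2\beta+1)$ fraction of the nodes. For the second claim, apply the first one to each neighborhood.
\end{proof}

A \emph{$\beta$-arbdefective coloring} is a partition of the nodes into classes, together with an orientation of outdegree at most $\beta$ of the edges inside the classes. For $\beta<1$, this is a proper coloring.

\begin{lemma}[\cite{BEG18}]\label{lem:arb}
Let $0<\beta\le d$. In a properly $q$-colored graph of maximum degree at most $d$, a $\beta$-arbdefective coloring with $O(d/\beta)$ classes can be computed in $O(d/\beta+\log^*q)$ rounds.
\end{lemma}
\begin{proof}
We recall the argument. In $O(\log^*q)$ rounds, the algorithm of \cite{Kuhn09} assigns $O((d/\beta)^2)$ labels such that each node shares its label with at most $\beta/2$ neighbors. Encode the labels as pairs $(a,b)\in\mathbb F_p^2$ with $a\ne0$, for a prime $p=O(d/\beta)$ with $p>4d/\beta$. In round $i=0,\dots,p-1$, an undecided node proposes the class $ai+b$. It joins this class if at most $\beta/2$ neighbors with other labels propose it or belong to it. Each such neighbor interferes at most once before and once after it has decided, so every node succeeds in some round. Orient the edges inside a class towards the endpoint that joined earlier, breaking ties by identifiers.
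\end{proof}

\begin{definition}[Oriented instance]
Let $s\ge1$ be an integer. An \emph{oriented instance with slack $s$} consists of an induced subgraph of $G$, an integer $1\le\beta\le\Delta$, an orientation of the subgraph with outdegree at most $\beta$, and a list of $s\beta$ colors for each of its nodes. The task is to color the subgraph properly from these lists.
\end{definition}

The next reduction is the degree-halving framework of \cite{Barenboim16,FHK16}, which is also used in \cite{FK25}.

\begin{lemma}\label{lem:slack}
Suppose that $G$ is properly $O(\Delta^2)$-colored and that oriented instances with slack $s$ can be solved in $R\ge1$ rounds. Then, for $0<\eps\le1$, list coloring with $|L_v|\ge\deg(v)+\eps\Delta$ can be solved in $O(\log(1/\eps)\cdot(sR+\log^*\Delta))$ rounds.
\end{lemma}
\begin{proof}
Call a color of $L_v$ available if no neighbor of $v$ has taken it. At all times, the number of available colors of an uncolored node exceeds its number of uncolored neighbors by at least $\eps\Delta$. We proceed in phases and maintain a bound $d$ on the degree of the uncolored subgraph, starting with $d=\Delta$. If $d<2s$, we compute a proper $O(s)$-coloring of this subgraph by \Cref{lem:arb} and finish greedily, one class per round.

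Otherwise, let $\beta=\lfloor d/(2s)\rfloor$ and compute a $\beta$-arbdefective coloring of the uncolored subgraph with $O(s)$ classes. Process the classes one by one. The nodes of the current class that have at least $d/2\ge s\beta$ available colors form an oriented instance with slack $s$ after truncating their lists, and we color them. A node that is skipped has fewer than $d/2-\eps\Delta$ uncolored neighbors. We can thus halve $d$ for the next phase, and no node is skipped once $d\le2\eps\Delta$.
\end{proof}

\subsection{Covering the Edges by Bags}

In the line graph of a hypergraph of bounded rank, the edges are covered by cliques such that each node lies in $O(1)$ of them, and each clique can coordinate its members. Barenboim, Elkin, and Maimon~\cite{BEM17} use such clique covers for coloring, under the name of bounded diversity. Bounded neighborhood independence does not guarantee a cover of this kind. We therefore allow arbitrary sets of small radius, give them fractional weights, and leave a few edges uncovered.

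\begin{definition}[Bag family]
A \emph{bag family} $\calB$ of \emph{radius} $r$ is a finite multiset of node sets, called \emph{bags}. Each bag $B$ has a weight $y_B>0$ and a \emph{center}, which is a node within distance $r$ of all members of $B$. The center and the members know $B$ and $y_B$. The \emph{load} of $\calB$ is $\max_v\sum_{B\ni v}y_B$. The \emph{coverage} of a pair $uv$ is $\cov_\calB(uv)=\sum_{B\ni u,v}y_B$, and $\calB$ \emph{covers} the edge $uv$ if $\cov_\calB(uv)\ge1$.
\end{definition}

\begin{restatable}{theorem}{restateCover}\label{thm:cover}
Consider a graph of neighborhood independence at most $\theta$ with an orientation of outdegree at most $\beta$, where $\beta\ge1$. Let $K\ge1$, and let $(r,\lambda)$ be one of the pairs
\[
\text{(a) }\big(1,\ 4\theta K\big),\qquad
\text{(b) }\big(3,\ O(\theta^4\sqrt K)\big),\qquad
\text{(c) }\big(\theta+1,\ (2\theta\log K)^{O(\theta)}\big).
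\]
In $O(r)$ rounds, one can compute a bag family of radius $r$ and load at most $\lambda$ that covers all but at most $\beta/K$ of the outgoing edges of each node.
\end{restatable}

Part (a) is responsible for the nearly linear dependence on $\theta$ in our results. Parts (b) and (c) lead to the factors $\log\log\Delta$ and $\log^*\Delta$, respectively.

\subsection{List Sparsification}

Sampling short random sublists is a familiar step in randomized coloring algorithms, see for example \cite{ACK19,HMN22}. To measure its effect, we give each edge $e$ a weight $w(e)\ge1$ and charge its conflicts to its endpoints. Later, the edges that are expensive to cover will get large weights.

\begin{definition}[Density]
Lists of a common size $k$ have \emph{density} $\gamma$ if the endpoints of every edge $uv$ know \emph{charges} $\alpha(u,v),\alpha(v,u)\ge0$ such that
\[
\alpha(u,v)+\alpha(v,u)\ge w(uv)\,|L_u\cap L_v|\ \text{ for all edges }uv,
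\qquad
\sum_{v\in N(u)}\alpha(u,v)\le\gamma k^2\ \text{ for all nodes }u.
\]
\end{definition}

\begin{lemma}\label{lem:heavy}
Given lists of size $k$ and density $\gamma$ and a number $W>0$, one round suffices to make the lists disjoint on all edges of weight at least $W$, while each node loses at most $2\gamma k^2/W$ colors.
\end{lemma}
\begin{proof}
On each such edge $uv$, an endpoint $u$ with $\alpha(u,v)\ge\alpha(v,u)$ deletes $L_u\cap L_v$. These are at most $2\alpha(u,v)/W$ colors.
\end{proof}

With $W=1$, the lemma solves the coloring problem as soon as $2\gamma k<1$. Our aim is thus to reduce $k$ while keeping $\gamma$ almost unchanged, which is what random sampling does in expectation. The next theorem achieves this deterministically. Each stage reduces the list size to roughly the load of a bag family, and this family only needs to cover the edges that are too light for \Cref{lem:heavy}. A \emph{distance-$2r$ coloring} gives different colors to any two nodes at distance at most $2r$.

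\begin{restatable}{theorem}{restateSparsify}\label{thm:sparsify}
There is an absolute constant $c_0$ with the following property. Consider a graph of neighborhood independence at most $\theta$ with edge weights $w\ge1$ and a distance-$2r$ coloring with $m$ colors. Let integers $k_i,\ell_i$ and reals $\gamma_i,\lambda_i$ be known to all nodes, put $\delta_i=1/(100\log^2k_i)$ and $W_i=2\gamma_ik_i/\delta_i$, and assume for $i=1,\dots,t$ that
\begin{enumerate}
\item[(i)] $k_i\ge5\theta$, \ $0<\gamma_i\le1$, \ $\lambda_i\ge1$, \ and \ $c_0\lambda_i\log^{12}k_i\le\ell_i\le k_i/2$;
\item[(ii)] $k_{i+1}=\lceil(1-4\delta_i)\ell_i\rceil$ \ and \ $\gamma_{i+1}=(1+20\delta_i)\gamma_i$;
\item[(iii)] we are given a bag family $\calB_i$ of radius $r$ and load at most $\lambda_i$ that covers all edges of weight at most $W_i$.
\end{enumerate}
Then, from lists of size $k_1$ and density $\gamma_1$, one can deterministically compute sublists of size $k_{t+1}$ and density $\gamma_{t+1}$ in $O(r\cdot(t+\log^*(mk_1)))$ rounds.
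\end{restatable}

\subsection{Replacing the Random Choices}

A random sample will be bad at some nodes. It is, however, exponentially unlikely in $|X|$ that it is bad on average over a set $X$ of nodes. If no subset of a bag is bad on average, then the center of the bag can distribute the conflicts among the members so that nobody is charged too much. It therefore suffices to find a sample that avoids, within each bag, a family of exponentially unlikely events.

To find it, we let each node hold many candidate samples. Each bag vetoes a small fraction of the candidates of each member. Because the load is small, each node has a candidate that is vetoed only by a small total weight of bags. The vetoes can be chosen suitably unless one of a new family of events occurs, and the new events are far less likely than the old ones. We iterate this until a fixed table, indexed by the input colors, works for all inputs. Passing to problems about sets of candidates until no communication is needed is the strategy of the conflict coloring algorithms of \cite{FHK16,MT20}, which build on Linial's color reduction~\cite{Linial92}. There, a node resolves conflicts with its neighbors directly. Here, the bags do so, which makes the load the relevant parameter in place of the degree.

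\section{Computing the Bag Families}\label{sec:covers}

We construct the families for parts (b) and (c) of \Cref{thm:cover} from vectors. An \emph{embedding of radius $r$} gives each node $v$ a vector $f_v\in\mathbb R_{\ge0}^V$ of Euclidean norm at most $1$ that is supported on the nodes within distance $r$ of $v$. A node $v\in N[u]$, possibly $u$ itself, is \emph{$\kappa$-far} from $u$ if $\ip{f_u}{f_v}<1/\kappa$. We speak of a \emph{$(\kappa,x)$-embedding} if, for each $u$, at most $x$ nodes of $N[u]$ are $\kappa$-far from $u$. Embeddings are turned into bags by taking level sets, as in the proof of Cheeger's inequality.

\begin{lemma}\label{lem:levelsets}
From a $(\kappa,x)$-embedding of radius $r$, one can compute in $O(r)$ rounds a bag family of radius $r$ and load at most $2\kappa^2$ that covers all but at most $x$ edges at each node.
\end{lemma}
\begin{proof}
For a node $z$, let $t_1>\dots>t_a$ be the distinct positive values among the numbers $f_v(z)^2$, and let $t_{a+1}=0$. For $i\in[a]$, create the bag $\{v:f_v(z)^2\ge t_i\}$ with center $z$ and weight $2\kappa^2(t_i-t_{i+1})$. The bags that contain $v$ have total weight $2\kappa^2\|f_v\|^2\le2\kappa^2$. Since $\sum_z\max\{f_u(z),f_v(z)\}^2\le2$, the Cauchy--Schwarz inequality gives
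\[
\cov(uv)=2\kappa^2\sum_z\min\{f_u(z),f_v(z)\}^2\ge\kappa^2\ip{f_u}{f_v}^2 .\qedhere
\]
\end{proof}

The next lemma improves an embedding in one round. It uses the Motzkin--Straus theorem~\cite{MS65} in the following form: two independent samples from any distribution on the nodes of a graph of independence number at most $a$ are equal or adjacent with probability at least $1/a$.

\begin{lemma}\label{lem:boost}
Let the nodes carry labels from a set of size $Q$. Let $f$ be an embedding of radius $r$ such that, for each $u$, at most $x$ nodes of $N[u]$ have the same label as $u$ and are $\kappa$-far from $u$. Then a $(4\sqrt{2\theta Q\kappa},\,2\theta Qx)$-embedding of radius $r+1$ can be computed in one round.
\end{lemma}
\begin{proof}
Let $y=\lfloor2\theta Qx\rfloor+1$. We define a vector $g_u$ for each node $u$. If $|N[u]|<y$, let $g_u=0$. Otherwise, consider the distributions $\mu$ on $N[u]$ with $\mu(v)\le1/y$ for all $v$, and write $z_\mu=\sum_v\mu(v)f_v$.

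The edges of $G[N[u]]$ between nodes of equal label form a graph on $N[u]$ of independence number at most $\theta Q$. Two independent samples from $\mu$ are thus equal or joined by such an edge with probability at least $1/(\theta Q)$. The probability that this happens and the two samples are $\kappa$-far is at most $x/y\le1/(2\theta Q)$. All inner products are non-negative, so $\|z_\mu\|^2\ge1/(2\theta Q\kappa)$.

The vectors $z_\mu$ form a compact convex set. Its point $z$ of minimum norm satisfies $\ip z{z_\mu}\ge\|z\|^2$ for all $\mu$. Hence fewer than $y$ nodes $v\in N[u]$ have $\ip z{f_v}<\|z\|^2$, since otherwise we could take $\mu$ uniform on $y$ of them. Let $g_u=z/\|z\|$.

In both cases, all but at most $y-1\le2\theta Qx$ nodes $v\in N[u]$ satisfy $\ip{g_u}{f_v}\ge(2\theta Q\kappa)^{-1/2}$. The vectors $f'_u=(f_u+g_u)/2$ are as required because $\ip{f'_u}{f'_v}\ge\ip{g_u}{f_v}/4$.
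\end{proof}

For part (c), we work with the independence number of the set of far neighbors and lower it by one in each step.

\begin{lemma}\label{lem:labels}
Let $x>0$, and let $h\ge1$ be an integer with $|N[u]|\le2^hx$ for all $u$. In $O(\theta)$ rounds, one can compute labels and an embedding of radius $\theta$ that satisfy the assumption of \Cref{lem:boost} with $Q=(h+1)^\theta$ and $\kappa=(27\theta)^\theta$.
\end{lemma}
\begin{proof}
For $i=0,\dots,\theta$, we construct a labeling $\psi_i$ with at most $(h+1)^i$ labels and an embedding $f^i$ of radius $i$. Let $\kappa_i=(27\theta)^i$ and
\[
U_i(u)=\big\{v\in N[u]:\psi_i(v)=\psi_i(u)\text{ and }\ip{f^i_u}{f^i_v}<1/\kappa_i\big\}.
\]
We maintain that, for each $u$, either $|U_i(u)|\le x$ or $G[U_i(u)]$ has independence number at most $\theta-i$. For $i=\theta$, this proves the lemma. For $i=0$, it holds with constant $\psi_0$ and $f^0=0$.

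Given $\psi_i$ and $f^i$, let $\sigma(u)\in\{0,\dots,h\}$ be minimal with $|U_i(u)|\le2^{\sigma(u)}x$, and let $\psi_{i+1}(u)=(\psi_i(u),\sigma(u))$. Define
\[
a_u=\frac1{|U_i(u)|}\sum_{z\in U_i(u)}f^i_z,\qquad b_u=\frac{\mathbf 1_{U_i(u)}}{\sqrt{|U_i(u)|}},\qquad f^{i+1}_u=\frac{f^i_u+a_u+b_u}3,
\]
where $a_u=b_u=0$ if $U_i(u)=\emptyset$. Since $\kappa_{i+1}\ge9\kappa_i$, we have $U_{i+1}(u)\subseteq U_i(u)$. It therefore suffices to check the invariant for a node $u$ such that $U:=U_i(u)$ has more than $x$ elements.

We claim that every $v\in U_{i+1}(u)$ satisfies $|N[v]\cap U|<|U|/\theta$. Suppose not. All nodes of $N[v]\cap U$ have the label $\psi_i(v)$, so those outside $U_i(v)$ have inner product at least $1/\kappa_i$ with $f_v^i$. If there are at least $|U|/(2\theta)$ of the latter, then $\ip{a_u}{f^i_v}\ge1/(2\theta\kappa_i)$. Otherwise, $|U\cap U_i(v)|\ge|U|/(2\theta)$. Since $\sigma(v)=\sigma(u)\ge1$, we have $|U_i(v)|\le2|U|$, and so $\ip{b_u}{b_v}\ge1/(3\theta)$. In both cases, $\ip{f^{i+1}_u}{f^{i+1}_v}\ge1/(27\theta\kappa_i)=1/\kappa_{i+1}$. This contradicts $v\in U_{i+1}(u)$.

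Now let $I\subseteq U_{i+1}(u)$ be independent. As $|I|\le\theta$, the claim shows that the closed neighborhoods of the nodes of $I$ miss some node of $U$. Adding this node to $I$ gives an independent subset of $U$. Hence $|I|+1\le\theta-i$.
\end{proof}

\restateCover*
\begin{proof}
(a) Let $N^+[u]$ consist of $u$ and its outneighbors, and let $t=\beta/(2\theta K)$. Each node $z$ is the center of the bag $\{u:z\in N^+[u]\}$, which has weight $1/t$. The load is at most $(\beta+1)/t\le4\theta K$. Let $S$ be the set of outneighbors $v$ of $u$ for which $uv$ is uncovered, that is, $|N^+[u]\cap N^+[v]|<t$. Each node of $S$ has fewer than $t-1$ outneighbors in $S$. \Cref{lem:turan} gives $|S|\le2\theta t=\beta/K$.

(b) By \Cref{lem:turan}, closed neighborhoods have size at most $d:=4\theta\beta$. Let $f_u=\mathbf 1_{N[u]}/\sqrt d$, $t=\beta/(4\theta^3K)$, and $\kappa_0=d/t=16\theta^4K$. A node $v\in N[u]$ is $\kappa_0$-far from $u$ exactly if $|N[u]\cap N[v]|<t$. A maximal independent set of such nodes has at most $\theta$ elements and dominates all of them, so $f$ is a $(\kappa_0,\theta t)$-embedding. Two applications of \Cref{lem:boost} with $Q=1$ give a $(\kappa_2,\beta/K)$-embedding of radius $3$, where $\kappa_{j+1}=4\sqrt{2\theta\kappa_j}$. \Cref{lem:levelsets} yields load $2\kappa_2^2=64\theta\kappa_1=O(\theta^{7/2}\sqrt K)$.

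(c) Choose an integer $h=O(\log K+\theta\log\theta)$ with $2^h\ge8\theta^2K(h+1)^\theta$, and let $x=4\theta\beta/2^h$. Apply \Cref{lem:labels}, then \Cref{lem:boost}, and then \Cref{lem:levelsets}. At most $2\theta(h+1)^\theta x\le\beta/K$ edges at each node are uncovered, and the load is at most $64\theta(h+1)^\theta(27\theta)^\theta=(2\theta\log K)^{O(\theta)}$.
\end{proof}

\section{Deterministic Sampling in Bags}\label{sec:sampling}

This section does not use neighborhood independence. All probabilities refer to independent, uniformly distributed values from a finite alphabet.

\begin{definition}[System]
A \emph{$(D,h)$-system} $\calS$ over an alphabet $\Omega$ consists of a \emph{dependency graph} $\Gamma$ of maximum degree at most $D$ and, for each non-empty node set $X$ with $\Gamma[X]$ connected, an event $\calE_X\subseteq\Omega^X$ of probability at most $2^{-h|X|}$. We call these sets $X$ \emph{connected}. An assignment $\xi$ of values from $\Omega$ to the nodes is \emph{good} on a set $B$ if $\xi|_X\notin\calE_X$ for all connected $X\subseteq B$.
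\end{definition}

A \emph{refinement} of a bag family replaces each bag $B$ by finitely many subsets of $B$ that have the same center and whose weights sum to $y_B$. This increases neither the load nor any coverage, and an assignment that is good on all bags stays so.

\subsection{Lifting a System}

Let $\calS$ be a $(D,h)$-system over $\Omega$, where $D\ge4$ and $h\ge20\log D$ is a multiple of $4$. Put $J=2^{h/2}$ and $\tau=2^{h/4}+1$, and let each node $v$ hold a tuple $\zeta_v\in\Omega^J$. We call a pair $(v,j)$ with $j\in[J]$ an \emph{option} of $v$. A \emph{selection} on a connected set $X$ is a set $\{(v,j_v):v\in X\}$ with one option of each node of $X$. It is \emph{bad} if $(\zeta_v(j_v))_{v\in X}\in\calE_X$. A \emph{packing} in a node set $A$ is a family of pairwise disjoint bad selections on subsets of $A$, and its \emph{size} is the number of options that it uses.

The \emph{lift} $\calS^+$ has the alphabet $\Omega^J$ and the same dependency graph as $\calS$. Its event for a connected set $A$ is that $A$ contains a packing of size more than $\tau|A|$. This event is determined by the restriction of $\calS$ to $A$, and the same then holds for iterated lifts.

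\begin{lemma}\label{lem:lift}
The lift $\calS^+$ is a $(D,2^{h/4})$-system.
\end{lemma}
\begin{proof}
Each node lies in at most $D^{2a}$ connected sets of size $a$, because each of them is traversed by a walk of length $2(a-1)$ from that node. Summing over all selections $S$ on subsets of $A$ and using $2^{h/2}\ge D^{10}$, we get
\[
\sum_S2^{|S|}\Pr[S\text{ is bad}]\le|A|\sum_{a\ge1}\big(2D^2J2^{-h}\big)^a\le|A|/2 .
\]
Disjoint selections are bad independently. The expected value of $\sum_P2^{\operatorname{size}(P)}$, where $P$ ranges over the packings in $A$, is thus at most $\prod_S(1+2^{|S|}\Pr[S\text{ is bad}])\le e^{|A|/2}\le2^{|A|}$. By Markov's inequality, the event for $A$ has probability at most $2^{-(\tau-1)|A|}$.
\end{proof}

Since $h\ge40$, we have $2^{h/4}\ge4h$. Lifts can therefore be iterated, and two lifts raise the parameter $h$ to at least $2^h$.

\begin{lemma}\label{lem:descend}
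Let $\calB$ be a bag family of radius $r$ and load at most $D$, and suppose that each center knows the restriction of $\calS$ to its bags. Given an assignment $\zeta$ that is good for $\calS^+$ on every bag, one can compute in $O(r)$ rounds a refinement of $\calB$ and an assignment that is good for $\calS$ on every new bag. If a pair has coverage $y$ in some subfamily of $\calB$, then its coverage in the refinement of that subfamily is at least $y-80(y+1)(\log D)/h$.
\end{lemma}
\begin{proof}
Let $T=\lfloor h/(20\log D)\rfloor\ge1$, $g=2D+2$, and $M=2g^T$. Fix a bag $B$. Every packing in a set $A\subseteq B$ has size at most $\tau|A|$, as we see by summing over the components of $\Gamma[A]$.

The center of $B$ builds sets $A_0,A_1,\ldots\subseteq B$ and a packing $P_i$ in each $A_i$. Initially, $A_0=B$, and all other sets and all packings are empty. It applies the following rules, one at a time, as long as one of them changes something.
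\begin{enumerate}
\item If a bad selection on a subset of $A_i$ is disjoint from all members of $P_i$, add it to $P_i$.
\item If $P_i$ uses more than $M\tau$ options of $v$, add $v$ to $A_{i+T}$.
\item If $v\in A_{i+1}$, add $v$ and its $\Gamma$-neighbors in $B$ to $A_i$.
\end{enumerate}
Sets and packings only grow. For $i\ge1$, we thus have at all times
\[
|A_i|\le|A_{i-T}|/M+(D+1)|A_{i+1}|,
\]
where the first term is absent if $i<T$. A step changes at most one set, so induction over the steps gives $|A_i|\le|B|g^{-i}$ for all $i$: each of the two terms is at most $|B|g^{-i}/2$. Hence only finitely many sets become non-empty, and the process stops.

By the third rule, the final sets are nested, and the \emph{levels} $\operatorname{lev}(v)=\max\{i:v\in A_i\}$ of two $\Gamma$-neighbors in $B$ differ by at most one. The bag \emph{vetoes} an option of $v$ if it is used by some $P_i$ with $\operatorname{lev}(v)-T<i\le\operatorname{lev}(v)$. For these $i$, we have $v\notin A_{i+T}$. By the second rule, the bag therefore vetoes at most $TM\tau$ options of $v$. This is at most $J/(DT)$, because $\tau\le2\cdot2^{h/4}$ and $4DT^2g^T\le D^{5T}\le2^{h/4}$.

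Since the load is at most $D$, each node $v$ has an option $(v,j_v)$ that is vetoed by bags of total weight at most $1/T$. It takes the value $\zeta_v(j_v)$. Each bag $B$ is replaced by bags $B_0,\dots,B_{T-1}$ of weight $y_B/T$. Here $B_a$ consists of the nodes $v\in B$ such that $B$ does not veto $(v,j_v)$ and $\operatorname{lev}(v)\not\equiv a\pmod T$.

Suppose that the chosen options form a bad selection on a connected set $X\subseteq B_a$, and let $i$ be the smallest level in $X$. The levels in $X$ are consecutive and avoid a residue modulo $T$, so they are all below $i+T$. As $X\subseteq A_i$ and the first rule does not apply, $P_i$ uses $(v,j_v)$ for some $v\in X$. Then $B$ vetoes this option, which contradicts $v\in B_a$. The new assignment is thus good on every new bag.

A pair of coverage $y$ loses at most $2/T$ through vetoes and at most $2y/T$ through the condition on the levels. The bound on the coverage follows from $T\ge h/(40\log D)$.
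\end{proof}

\subsection{Sampling in Several Stages}

In our application, the system of a stage depends on the outcome of the earlier stages. Solving each system from scratch could take a $\log^*$ number of lifts per stage. To avoid this, each stage also chooses the candidates for the next one, in such a way that they work for every system that can come next.

\begin{definition}[Sampling process]\label{def:process}
A \emph{sampling process} with $t$ stages consists of the following data, all of which are available at the start.
\begin{enumerate}
\item Commonly known integers $D_i\ge2^{10}$ and alphabets $\Omega_i$ of size at most $2^{D_i}$ for $i\in[t]$, with $\log D_i\le D_{i+1}\le D_i/2$ for $i<t$. We put $h_i=256\lceil\log D_i\rceil^4$.
\item For each $i$, a bag family $\calB_i$ of radius $r$ and load at most $D_i/2$.
\item For each node, a rooted tree of \emph{states} that is known to this node. The root is a stage-$1$ state. A stage-$i$ state has at most $2^{D_i}$ children, which are stage-$(i+1)$ states.
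\item A common rule that decides from stage-$i$ states of two nodes whether the nodes are \emph{dependent}. If they are not, this remains so when both states are replaced by children. A choice $\sigma$ of stage-$i$ states for the nodes of a set $X$ is \emph{admissible} if the resulting dependency graph on $X$ is connected and has maximum degree at most $D_i$.
\item A common rule that assigns to each admissible $\sigma$ an event $\calE^\sigma\subseteq\Omega_i^X$ of probability at most $2^{-(h_i+1)|X|}$.
\end{enumerate}
Each node starts at its root and moves to a child between any two stages. The moves may depend arbitrarily on all earlier outputs, provided that in each stage $i$, the dependency graph of the current states has maximum degree at most $D_i$. The current states then define a system $\calS_i$.
\end{definition}

\begin{lemma}\label{lem:process}
Given a sampling process and a distance-$2r$ coloring with $m$ colors, the nodes can output in each stage $i$ a refinement $\calB_i'$ of $\calB_i$ and an assignment that is good for $\calS_i$ on every bag of $\calB_i'$. Every pair with $\cov_{\calB_i}(uv)\ge1$ satisfies $\cov_{\calB'_i}(uv)\ge(1-1/\log^2D_i)\cov_{\calB_i}(uv)$. The algorithm is deterministic and takes $O(r\cdot(t+\log^*(mD_1)))$ rounds in total.
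\end{lemma}
\begin{proof}
\emph{Augmented systems.} For $i=t,\dots,1$, we define an alphabet $\hat\Omega_i$ and, for each admissible choice $\sigma$ of stage-$i$ states on a set $X$, an event $\hat\calE^\sigma\subseteq\hat\Omega_i^X$ of probability at most $2^{-h_i|X|}$. With these events, any choice of stage-$i$ states whose dependency graph has degree at most $D_i$ defines a $(D_i,h_i)$-system, which we call its \emph{augmented system}.

For $i=t$, we keep the alphabet and the events. For $i<t$, let $\hat\Omega_i=\Omega_i\times\Omega'$, where $\Omega'$ is the alphabet of the sixfold lift of a $(D_{i+1},h_{i+1})$-system over $\hat\Omega_{i+1}$. An assignment $(\xi,\zeta)$ belongs to $\hat\calE^\sigma$ in two cases. The first case is $\xi\in\calE^\sigma$. The second case is that there is an admissible choice $\sigma'$ of children of the states in $\sigma$ such that $\zeta$ lies in the event for $X$ of the sixfold lift of the augmented system of $\sigma'$.

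Starting from $h_{i+1}\ge\log D_{i+1}$, the parameter is at least $D_{i+1}\ge\log D_i$ after two lifts, at least $D_i$ after four, and at least $2^{D_i}\ge D_i+h_i+1$ after six. There are at most $2^{D_i|X|}$ choices of $\sigma'$. Hence
\[
\Pr[\hat\calE^\sigma]\le2^{-(h_i+1)|X|}+2^{D_i|X|}\cdot2^{-(D_i+h_i+1)|X|}\le2^{-h_i|X|}.
\]
Let $\hat\calS_i$ be the augmented system of the current states in stage $i$. A center can compute its restriction to a bag from the trees and the current states of the members.

\emph{The first stage.} Let $N$ be the number of $(D_1,h_1)$-systems over $\hat\Omega_1$ whose node set is a subset of $[m]$. Then $\log N\le m+m^2+2^m|\hat\Omega_1|^m$. Each sixfold lift above raises the alphabet to a power of at most some $J^*$ with $\log^*J^*=O(\log^*D_1)$. Thus $\log|\hat\Omega_1|\le t(J^*)^tD_1$, and $t\le D_1$ gives $\log^*N=O(\log^*(mD_1))$.

Lift all $N$ systems $a=O(\log^*(mD_1))$ times, so that their parameter exceeds $m+\log N$. Each has at most $2^m$ events. By a union bound, one assignment to $[m]$ avoids all events of all these lifted systems. Every node finds the lexicographically first such assignment and takes the value of its own color. The colors in a bag are distinct, so the result is good for the $a$-fold lift of $\hat\calS_1$ on every bag of every family. The union of $\calB_1,\dots,\calB_t$ has load at most $D_1$. Applying \Cref{lem:descend} to it $a$ times gives an assignment that is good for $\hat\calS_1$ on all refined bags.

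\emph{The later stages.} Suppose that $(\xi,\zeta)$ is good for $\hat\calS_i$ on all bags of the current refinements of $\calB_i,\dots,\calB_t$ (for $i=t$, there is no $\zeta$). We output $\xi$ and the current refinement of $\calB_i$. If $i<t$, the nodes now move to children. A set that is connected in stage $i+1$ was connected in stage $i$. By the definition of the augmented events, $\zeta$ is therefore good on all these bags for the sixfold lift of $\hat\calS_{i+1}$. The refinements of $\calB_{i+1},\dots,\calB_t$ have total load at most $D_{i+1}$. Six applications of \Cref{lem:descend} thus establish the hypothesis for $i+1$ in $O(r)$ rounds.

\emph{The coverage.} Let a pair have initial coverage $y\ge1$ in $\calB_j$. An application of \Cref{lem:descend} with parameters $(D_i,h)$ costs it at most $160y(\log D_i)/h$. The values of $h$ that are used in stage $i$ are $h_i,2^{h_i/4},\dots$, and each is at least four times the previous one. The loss in stage $i$ is thus at most $\frac43\cdot160y(\log D_i)/h_i\le y/\log^3D_i$. Since $\log D_i\ge\log D_j+(j-i)$, the losses of the stages $i\le j$ sum to at most $y/\log^2D_j$.
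\end{proof}

\section{List Sparsification Algorithm}\label{sec:sparsify}

We now prove \Cref{thm:sparsify} by means of a sampling process with the given families $\calB_i$, with $D_i=k_i^{10}$, and with $\Omega_i=[k_i]^{k_i}$. Note that $\delta_i=1/\log^2D_i\le1/100$. We describe stage $i$ and drop the index $i$ where possible. Let
\[
q=\frac\ell k,\qquad q'=(1+\delta)q,\qquad b=\frac{\gamma\ell}{\delta^2},\qquad\Lambda=\frac{2h+2}\delta ,
\]
where $h=O(\log^4k)$ is as in \Cref{def:process}. Since $\Lambda/\delta^3=O(\log^{12}k)$, we can choose $c_0\ge20$ so that assumption (i) implies
\begin{equation}\label{eq:ell}
\ell\ge3\lambda\Lambda/\delta^3 .
\end{equation}
For an edge $e$ with $w(e)\le W$, write $\cov(e)=\cov_{\calB_i}(e)\in[1,\lambda]$, and let $\omega(e)=w(e)/\cov(e)$ and $\rho(e)=\delta\omega(e)/W$. From $1/\lambda\le\omega(e)\le W\le2k/\delta$ and \eqref{eq:ell}, we get
\begin{equation}\label{eq:rho}
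1/k^2\le\delta^2/(2\lambda k)\le\rho(e)\le\delta .
\end{equation}

\subparagraph{States and samples.}
A stage-$i$ state of a node $u$ consists of a list $L_u$ with $(1-\delta)k\le|L_u|\le k$ and a set $L_{uv}\subseteq L_u$ for each neighbor $v$. We require that at most $k^4$ of the sets $L_{uv}$ are non-empty, and that $L_{uv}=\emptyset$ if $w(uv)>W$. A state also records the fixed data at $u$, namely the identifiers in $N[u]$ and the weights and coverages of the incident edges. The children of a state are the stage-$(i+1)$ states that arise from it by replacing all its sets by subsets. Given a state of $u$, let $C(u)=\{u\}\cup\{v:L_{uv}\ne\emptyset\}$. Two nodes $u$ and $u'$ are dependent if $C(u)\cap C(u')\ne\emptyset$.

A value in $[k]^k$ specifies a sample of $L_u$: the $j$-th smallest color is \emph{sampled} if the $j$-th coordinate is at most $\ell$. An \emph{item} is a pair $\pi=(u,x)$ with $x\in L_u$, and $\xi_\pi\in\{0,1\}$ indicates whether it is sampled. For random values, the $\xi_\pi$ are independent and have mean $q$.

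\subparagraph{Scans.}
Given states and samples on a linearly ordered node set $X$, the following \emph{scan} accepts some of the sampled items. It is an admission rule with exponential potentials, of the kind used in online routing~\cite{AAP93}. The potential of a node protects it from having too many of its colors accepted at its neighbors.

Every node $v$ of the graph has a potential $\Phi_v$, which is initially $1$. We go through the nodes $u\in X$ in order, and through the colors $x\in L_u$ in increasing order. For the item $\pi=(u,x)$, we compute from the current potentials
\[
c_\pi=\sum_{\substack{v:\ x\in L_{uv}\\(v,x)\text{ already accepted}}}\omega(uv),\qquad
P_\pi=\sum_{v:\ x\in L_{uv}}\frac{\Phi_v\,\rho(uv)}{1+q'\rho(uv)},\qquad
z_\pi=\frac{\min\{c_\pi/b,1\}+\min\{P_\pi/k^4,1\}}2 .
\]
A sampled item is \emph{accepted} if $c_\pi\le b$ and $P_\pi\le k^4$, and it is \emph{rejected} otherwise. Let $a_\pi=1$ for accepted items and $a_\pi=0$ for all others, including those that are not sampled. For every $v$ with $x\in L_{uv}$, we then update
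\[
\Phi_v\leftarrow\Phi_v\cdot\frac{1+a_\pi\rho(uv)}{1+q'\rho(uv)} .
\]
This changes the sum of all potentials by exactly $(a_\pi-q')P_\pi$. The \emph{cost} of $\pi$ is $c_\pi$ if it is accepted, $b$ if it is rejected, and $0$ if it is not sampled. We write $\cost(u)$ for the total cost of the items of $u$.

For an admissible choice $\sigma$ of states on $X$, the event $\calE^\sigma$ is that the inequality
\begin{equation}\label{eq:deviation}
\sum_\pi(\xi_\pi-q')z_\pi\le\Lambda|X|
\end{equation}
fails for the scan of $X$ in some order, or that $X$ is a single node with fewer than $(1-2\delta)\ell$ sampled colors.

\subparagraph{Algorithm Description.}
Stage $i$ starts with lists of size $k$ and density $\gamma$, with charges $\alpha$.
\begin{enumerate}
\item Apply \Cref{lem:heavy} with threshold $W$. The current state of $u$ consists of its remaining list $L_u$ and the sets $L_{uv}=L_u\cap L_v$. In stage $1$, this is the root of its tree. Let $H$ be the graph of the edges $uv$ with $L_{uv}\ne\emptyset$.
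\item Obtain samples and a refinement $\calB'$ of $\calB_i$ from \Cref{lem:process}.
\item The center of each bag $B\in\calB'$ computes the distribution on orders of $B$ given by \Cref{lem:mix} below. It splits $B$ into \emph{ordered bags}, one for each order in the support, and divides the weight $y_B$ according to the distribution. It scans each ordered bag separately and reports the results to the members.
\item Each node with a neighbor in $H$ discards every sampled color that is rejected in ordered bags of total weight more than $\delta$. It keeps $k_{i+1}$ of its other sampled colors. Each node without a neighbor in $H$ keeps any $k_{i+1}$ colors of its list.
\end{enumerate}

\subparagraph{Algorithm Analysis.}
We first check that Step 2 is justified. We then bound the cost of a scan in total (\Cref{lem:cost}) and node by node (\Cref{lem:mix}).

\begin{lemma}\label{lem:valid}
The above data form a sampling process. If stage $i$ starts with lists of size $k$ and density $\gamma$, then Step 1 yields stage-$i$ states whose dependency graph has maximum degree at most $D$.
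\end{lemma}
\begin{proof}
Assumptions (i) and (ii) give $10\log k\le\ell/2\le k_{i+1}\le k/2$ and $\lambda\le k$. This implies the conditions on the numbers $D_i$ and on the loads. The alphabet has size $k^k\le2^D$, and a state has at most $2^{k(k^4+1)}\le2^D$ children. Passing to a child can only shrink $C(u)$.

Consider an admissible choice of states on $X$, and fix an order of $X$. The number $z_\pi\in[0,1]$ is determined by the samples of the items before $\pi$. Conditioned on these, and using $e^y\le1+y+y^2$ for $0\le y\le1$, we have
\[
\mathbb E\big[e^{\delta(\xi_\pi-q')z_\pi}\big]\le\exp\big(q(e^{\delta z_\pi}-1)-\delta(1+\delta)qz_\pi\big)\le1 .
\]
By Markov's inequality, \eqref{eq:deviation} fails for this order with probability at most $e^{-\delta\Lambda|X|}$.

Swapping two consecutive nodes that are not dependent does not change any $z_\pi$. The sum in \eqref{eq:deviation} therefore depends on the order only through the acyclic orientation that the order induces on the dependency graph. An acyclic orientation is determined by its outdegrees, so there are at most $(D+1)^{|X|}\le2^{h|X|}$ of them. Thus \eqref{eq:deviation} fails for some order with probability at most $2^{-(h+2)|X|}$. A single node samples at least $(1-\delta)\ell$ colors in expectation. By a Chernoff bound and \eqref{eq:ell}, it samples fewer than $(1-2\delta)\ell$ with probability at most $e^{-\delta^2\ell/4}\le2^{-(h+2)}$. Hence $\Pr[\calE^\sigma]\le2^{-(h+1)|X|}$.

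In Step 1, each node loses at most $2\gamma k^2/W=\delta k$ colors, and no edge of weight more than $W$ belongs to $H$. Every edge of $H$ has an endpoint with charge at least $1/2$. Orienting it away from such an endpoint gives outdegree at most $2\gamma k^2\le2k^2$. The nodes whose lists contain a given color induce a subgraph all of whose edges are in $H$. By \Cref{lem:turan}, this subgraph has degree at most $\theta(4k^2+1)$. Summing over the colors of a list, we see that $H$ has degree at most $5\theta k^3\le k^4$. Two nodes are dependent exactly if their distance in $H$ is at most $2$, so the dependency graph has degree at most $k^8\le D$.
\end{proof}

For a bag $B\in\calB'$ and a node $u\in B$, define the \emph{budget}
\[
\bud_B(u)=(1+\delta)^3q^2\sum_{v\in B\cap N_H(u)}\frac{\alpha(u,v)}{\cov(uv)}+3\Lambda b .
\]

\begin{lemma}\label{lem:cost}
Let $B\in\calB'$ and $X\subseteq B$. The scan of $X$ in any order satisfies $\sum_{u\in X}\cost(u)\le\sum_{u\in X}\bud_B(u)$.
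\end{lemma}
\begin{proof}
Different components of the dependency graph on $X$ do not interact in the scan. We may therefore assume that $X$ is connected. Since the samples are good on $B$, \eqref{eq:deviation} holds.

Every item satisfies $\cost(\pi)/b+a_\pi P_\pi/k^4\le2\xi_\pi z_\pi$. Indeed, equality holds if $\pi$ is accepted or not sampled, and $2z_\pi\ge1$ if $\pi$ is rejected. Together with $2z_\pi\le c_\pi/b+P_\pi/k^4$, this gives
\[
\frac{\cost(\pi)}b+\frac{(a_\pi-q')P_\pi}{k^4}\le2(\xi_\pi-q')z_\pi+\frac{q'c_\pi}b .
\]
At most $k^4|X|$ potentials change during the scan. They start at $1$ and stay positive, so $\sum_\pi(a_\pi-q')P_\pi\ge-k^4|X|$. Summing over all items and using \eqref{eq:deviation}, we get
\begin{equation}\label{eq:cost}
\sum_{v\in X}\cost(v)\le(2\Lambda+1)b|X|+q'\sum_{v\in X}Z_v,\qquad\text{where }Z_v=\sum_{x\in L_v}c_{(v,x)} .
\end{equation}

We next bound $Z_v$. The potential $\Phi_v$ increases only when an item $\pi=(u,x)$ with $x\in L_{uv}$ is accepted. By \eqref{eq:rho}, its new value is then at most $P_\pi(1+1/\rho(uv))\le k^4(1+k^2)\le k^7$. So $\Phi_v\le k^7$ holds throughout. Let $Y_v=\sum_u\omega(uv)|L_{uv}|$, where $u$ ranges over the $H$-neighbors of $v$ that precede $v$ in $X$. The number $Z_v$ is the same sum with only the colors of $L_{uv}$ that are accepted at $u$ being counted. For $0\le\rho\le\delta$, we have $\ln(1+\rho)\ge\rho/(1+\delta)$ and $\ln(1+q'\rho)\le q'\rho$. When the scan reaches $v$, we thus have
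\[
7\ln k\ge\ln\Phi_v\ge\frac\delta W\Big(\frac{Z_v}{1+\delta}-q'Y_v\Big).
\]
Since $qW/\delta=2b$, it follows that
\[
q'Z_v\le(1+\delta)^3q^2Y_v+14(1+\delta)^2b\ln k\le(1+\delta)^3q^2Y_v+(\Lambda-1)b .
\]
Finally, $\sum_{v\in X}Y_v$ has one term $\omega(uv)|L_{uv}|\le(\alpha(u,v)+\alpha(v,u))/\cov(uv)$ for each edge $uv$ of $H[X]$. Substituting into \eqref{eq:cost} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:mix}
For every $B\in\calB'$, there is a distribution on the orders of $B$ such that the scan of $B$ satisfies $\mathbb E[\cost(u)]\le\bud_B(u)$ for all $u\in B$.
\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to find for each $p\in\mathbb R_{\ge0}^B$ an order with $\sum_up_u(\cost(u)-\bud_B(u))\le0$. Order $B$ by non-increasing $p_u$. Then $p$ is a non-negative combination of the indicator vectors of the prefixes. On a prefix $X$, the scan of $B$ coincides with the scan of $X$. The inequality thus follows from \Cref{lem:cost}.
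\end{proof}

\restateSparsify*
\begin{proof}
We show that if stage $i$ starts with lists of size $k=k_i$ and density $\gamma=\gamma_i$, then it ends with lists of size $k_{i+1}$ and density $\gamma_{i+1}$. Since lists only shrink, \Cref{lem:valid} then shows that the next state of each node is a child of its current one, and the induction continues.

The family $\calB'$ has load at most $\lambda$, and $\cov_{\calB'}(e)\le\cov(e)$ for all edges $e$ of $H$. By \Cref{lem:mix} and \eqref{eq:ell}, the cost of a node $u$, summed over the ordered bags with their weights, is at most
\begin{equation}\label{eq:total}
\sum_{B\in\calB':\,u\in B}y_B\bud_B(u)\le(1+\delta)^3q^2\gamma k^2+3\lambda\Lambda b\le(1+\delta)^4\gamma\ell^2 .
\end{equation}

We first check that Step 4 can be carried out. A node without neighbors in $H$ has at least $(1-\delta)k\ge k_{i+1}$ colors. Every edge $e$ of $H$ is covered by $\calB_i$, so $\cov_{\calB'}(e)\ge(1-\delta)\cov(e)>0$ by \Cref{lem:process}. A node with a neighbor in $H$ therefore lies in a bag of $\calB'$. As the samples are good on this bag, the node has at least $(1-2\delta)\ell$ sampled colors. Each discarded color contributes more than $\delta b$ to its weighted cost. By \eqref{eq:total}, it discards at most $(1+\delta)^4\delta\ell\le2\delta\ell$ colors, and at least $\lceil(1-4\delta)\ell\rceil=k_{i+1}$ remain.

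It remains to define the new charges. The cost of an accepted item $(u,x)$ is a sum of terms $\omega(uv)$, and we regard each of them as a payment of $u$ for the edge $uv$. Let $\alpha'(u,v)$ be the weighted sum of these payments over all ordered bags, divided by $1-3\delta$. Suppose that a color $x$ is in the new lists of two neighbors $u$ and $v$. Then $uv$ is an edge of $H$. The ordered bags that contain $u$ and $v$ and accept both $(u,x)$ and $(v,x)$ have total weight at least $(1-\delta)\cov(uv)-2\delta\ge(1-3\delta)\cov(uv)$. In each of them, the later of the two items pays $\omega(uv)$. Hence $x$ contributes at least $w(uv)$ to $\alpha'(u,v)+\alpha'(v,u)$, as required. By \eqref{eq:total} and $\delta\le1/100$,
\[
\sum_v\alpha'(u,v)\le\frac{(1+\delta)^4}{(1-3\delta)(1-4\delta)^2}\,\gamma k_{i+1}^2\le(1+20\delta)\gamma k_{i+1}^2=\gamma_{i+1}k_{i+1}^2 .
\]
Steps 1, 3, and 4 take $O(r)$ rounds per stage, and \Cref{lem:process} bounds the total time of Step 2.
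\end{proof}

\section{Analysis of the List Coloring Algorithm}\label{sec:analysis}

We now combine \Cref{thm:cover,thm:sparsify} to solve oriented instances.

\begin{lemma}\label{lem:oriented}
There is an absolute constant $c_1$ such that the following holds for $s=\lceil c_1\theta\log^{16}\theta\rceil$ and $r\in\{3,\theta+2\}$. Given a distance-$2r$ coloring of $G$ with $(2\Delta)^{O(r)}$ colors, oriented instances with slack $s$ can be solved deterministically in $O(\log\theta+\log\log\Delta)$ rounds if $r=3$, and in $O(\log^*\Delta)$ rounds if $r=\theta+2$ and $\theta=O(1)$.
\end{lemma}
\begin{proof}
We work in the subgraph of the instance, in which the given coloring is still a distance-$2r$ coloring. We assume $c_1\ge50$.

\emph{Edge weights.} Let $\lambda(K)\ge1$ be the smallest load bound among the constructions of \Cref{thm:cover} that have radius at most $r$. For $j\ge1$, let $\calC_j$ be the corresponding family for $K=2^j$, and let $F_j$ be the set of edges that it does not cover. Note that $F_j=\emptyset$ if $2^j>\beta$. The finitely many families that we need are computed in parallel in $O(r)$ rounds. Define
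\[
w(e)=1+\sum_{j:\,e\in F_j}\frac{2^j}{j^2}.
\]
The outgoing edges of a node have total weight at most $\beta+\sum_j\beta/j^2\le3\beta$. The lists have size $k_1=s\beta$. Charging $w(e)k_1$ to the tail of each edge $e$ shows that they have density $\gamma_1=3/s$.

\emph{Parameters.} As long as $k_i\ge s/10$, we define a stage $i$ as follows. Let $\delta_i$ and $W_i$ be as in \Cref{thm:sparsify}, and let $j_i\ge1$ be minimal with $2^{j_i}/j_i^2\ge W_i$. Put
\[
\calB_i=\calC_{j_i},\qquad\lambda_i=\lambda(2^{j_i}),\qquad\ell_i=\lceil c_0\lambda_i\log^{12}k_i\rceil,
\]
and define $k_{i+1}$ and $\gamma_{i+1}$ by assumption (ii). All these numbers depend only on $\theta$, $\beta$, and $r$. The edges of $F_{j_i}$ have weight more than $W_i$, so assumption (iii) holds. We also have $k_i\ge s/10\ge5\theta$. To verify the rest of (i), we show by induction that $\gamma_i\le5/s$ and $\ell_i\le k_i/2$.

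If each earlier stage has at least halved the list size, then
\[
\sum_{a<i}20\delta_a\le\frac15\sum_{a\ge1}\frac1{a^2}<\frac13,\qquad\text{and so}\qquad\gamma_i\le\frac{3e^{1/3}}s\le\frac5s .
\]
This also applies to the density after the last stage. For a stage $i$, it gives $60\le W_i\le1000(k_i/s)\log^2k_i$. Hence $2\le j_i=O(\log k_i)$, and the minimality of $j_i$ yields $2^{j_i}\le2W_ij_i^2=O((k_i/s)\log^4k_i)$. Parts (a) and (b) of \Cref{thm:cover} now give
\begin{equation}\label{eq:two}
\ell_i=O\Big(\frac\theta s\,k_i\log^{16}k_i\Big)\qquad\text{and}\qquad\ell_i=O\big(\theta^4\sqrt{k_i}\,\log^{14}k_i\big),
\end{equation}
with absolute constants that do not depend on $c_1$. By the second bound, there is an absolute constant $c_2$ such that $\ell_i\le k_i^{3/4}\le k_i/2$ whenever $k_i\ge c_2\theta^{20}$. If $k_i<c_2\theta^{20}$, then $\log k_i=O(\log\theta)$, and the first bound gives $\ell_i\le k_i/2$ once $c_1$ is large enough. Since $k_{i+1}\le\ell_i$, this completes the induction.

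\emph{Coloring.} Let $t$ be the number of stages. \Cref{thm:sparsify} gives lists of size $k=k_{t+1}$ with $1\le k<s/10$ and density $\gamma\le5/s$. \Cref{lem:heavy} with $W=1$ makes the lists of all neighbors disjoint and removes at most $2\gamma k^2<k$ colors from each. Every node takes one of its remaining colors.

\emph{Running time.} We have $k_1=s\beta\le(2\Delta)^{O(1)}$. The list size drops below $c_2\theta^{20}$ within $O(\log\log\Delta)$ stages, after which at most $O(\log\theta)$ stages follow. For $r=3$, the total time is therefore $O(t+\log^*\Delta)=O(\log\theta+\log\log\Delta)$. If $r=\theta+2$ and $\theta=O(1)$, then part (c) of \Cref{thm:cover} is available as well. It gives $k_{i+1}\le\min\{k_i/2,(2\log k_i)^{O(1)}\}$. Then $t=O(\log^*\Delta)$, and the total time is $O(\log^*\Delta)$.
\end{proof}

\restateSpare*
\begin{proof}
Let $r=3$ for the first bound and $r=\theta+2$ for the second. We run Linial's algorithm~\cite{Linial92} once on $G$ and once on the power graph $G^{2r}$. In $O(r\log^* n)$ rounds, this gives a proper $O(\Delta^2)$-coloring and a distance-$2r$ coloring with $(2\Delta)^{O(r)}$ colors. We then apply \Cref{lem:slack} with the algorithm of \Cref{lem:oriented}. In the first case,
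\[
sR=O\big(\theta\log^{16}\theta\cdot(\log\theta+\log\log\Delta)\big)=O(\theta\log^{17}\theta\cdot\log\log\Delta).
\]
In the second case, $sR=O(\log^*\Delta)$.
\end{proof}

\restateMain*
\begin{proof}
Apply \Cref{thm:spare} with $\eps=1/\Delta$.
\end{proof}

\section{Conclusions}

For constant neighborhood independence, we have shown that deterministic \LOCAL algorithms can halve the uncolored degree of a $(\mathit{degree}+1)$-list coloring instance in $O(\log^*\Delta)$ rounds, after $O(\log^* n)$ rounds of preprocessing. Reaching exactly $\Delta+1$ colors takes $O(\log\Delta)$ such halvings. We have no matching lower bound: the one of \cite{LowerBound26} is proved on graphs of high girth, and by \Cref{thm:spare}, its statement for $O(\Delta)$ colors fails for constant $\theta$. It would be interesting to know whether $o(\log\Delta)+O(\log^* n)$ rounds suffice for $(\Delta+1)$-coloring when $\theta=O(1)$. Two further questions are whether the dependence on $\theta$ can be made sublinear while the one on $\Delta$ stays polylogarithmic, and whether our bounds can be achieved with small messages or with polynomial local computation.

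\end{document}
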